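# Transferability of Manifold Filters via Absolute Perturbations: Rigidity of Flat Tori up to Dimension Three

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the Laplace-Beltrami operator of one manifold is an absolute perturbation of that of another. This is the condition under which stability to additive noise also yields transferability between manifolds. For flat tori, the answer depends on the dimension. Up to dimension three, we prove that the tori must be isometric, however large the perturbation. Thus a flat 3-torus is determined by its spectrum even if every eigenvalue carries a bounded error, which strengthens a theorem of Schiemann. In dimension four, we classify the tori that are absolute perturbations of a rational torus by congruence conditions. From dimension five on, equal volume suffices.

## 1. Introduction

Resource allocation policies for large wireless systems are trained on one network and run on others. Wang, Ruiz, Eisen and Ribeiro [1] model such a network as a manifold and the policy as a Manifold Neural Network (MNN). They bound the change of the MNN when a bounded symmetric operator is added to the Laplace-Beltrami operator, and they propose to transfer the policy to similar manifolds. Later work treats deformations with additional restrictions on the filters [2], and transfer across sparse conflict graphs [3]. Whether a change of manifold can itself be an absolute perturbation is not addressed there.

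Specifically, this happens exactly when the two eigenvalue sequences stay a bounded distance apart. We study this relation on flat tori, which model homogeneous deployments with wrap-around boundaries. Our main result is that in dimension at most three it forces isometry. We also show that the invariant retained by an absolute perturbation drops to congruence data for rational tori in dimension four, and to the volume in higher dimensions.

The closest earlier result is Schiemann's theorem that *exactly* isospectral flat 3-tori are isometric [4], [5]. We use it as our last step. Known relaxations of isospectrality for locally symmetric spaces allow a sparse or finite set of exceptional eigenvalues [6], [7], whereas here all eigenvalues may move. For quantum graphs, Kurasov and Suhr [8] deduce isospectrality from asymptotic isospectrality by almost periodicity, an idea we also use. In the other direction, Weinstein [9] obtains eigenvalues at bounded distance, up to an index shift, from symplectically conjugate geodesic flows. Our statement in dimension five and higher is a short consequence of Götze's lattice point theorem [10].

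Section 2 defines the spectral distance and relates it to filters. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The two main proofs are in the appendices.

## 2. Absolute Perturbations Between Manifolds

Let $\mathcal M$ be a closed Riemannian manifold with Laplace-Beltrami operator $\mathcal L$. Its eigenvalues, with multiplicity, are $\lambda_1\le\lambda_2\le\cdots$, and $N(\lambda)=\#\{k:\lambda_k\le\lambda\}$. Primes refer to a second manifold $\mathcal M'$.

To compare the operators, we identify signals by a unitary map $U:L^2(\mathcal M)\to L^2(\mathcal M')$. We call $\mathcal M'$ an *absolute perturbation* of $\mathcal M$ if, for some $U$,

$$U^*\mathcal L'U=\mathcal L+\mathbf A \tag{1}$$

with $\mathbf A$ bounded and symmetric.

**Definition 1 (Spectral distance).** The spectral distance of $\mathcal M$ and $\mathcal M'$ is
$$\operatorname{dist}(\mathcal M,\mathcal M')=\sup_k|\lambda_k-\lambda_k'|\in[0,\infty].$$

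The distance is at most $\epsilon$ if and only if

$$N(\lambda-\epsilon)\le N'(\lambda)\le N(\lambda+\epsilon)\quad\text{for all }\lambda. \tag{2}$$

Equivalently, some bijection between the spectra moves each eigenvalue by at most $\epsilon$. By Weyl's law, finite distance forces equal dimension and volume.

### 2.1. Transferability of manifold filters

**Proposition 1.** *The least $\|\mathbf A\|$ in (1) is $\operatorname{dist}(\mathcal M,\mathcal M')$, and (1) is impossible if the distance is infinite. Moreover, with $h$ ranging over the $B$-Lipschitz filter functions $\mathbb R\to[0,1]$, where $B>0$,*

$$\min_U\,\sup_h\|U^*h(\mathcal L')U-h(\mathcal L)\|=\min\{1,\;B\operatorname{dist}(\mathcal M,\mathcal M')\}. \tag{3}$$

*Proof.* The map $U$ that matches the ordered eigenbases gives both upper bounds. The minimax principle gives $|\lambda_k-\lambda_k'|\le\|\mathbf A\|$.

For the lower bound in (3), fix $k$. Let $h$ equal $1$ up to $\min(\lambda_k,\lambda_k')$ and then decrease to $0$ with slope $-B$. The $k$-th largest eigenvalues of $h(\mathcal L)$ and $h(\mathcal L')$ differ by $\min\{1,B|\lambda_k-\lambda_k'|\}$, so the minimax principle applies again. ∎

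### 2.2. Flat tori

For a positive definite $d\times d$ matrix $Q$, write $Q[x]=x^{\mathsf T}Qx$ and $|x|_Q=\sqrt{Q[x]}$. Let $\mathcal M_Q$ be $\mathbb R^d/2\pi\mathbb Z^d$ with metric $Q^{-1}$. Every flat torus has this form. Its eigenvalues are $Q[x]$ for $x\in\mathbb Z^d$, its counting function is denoted $N_Q$, and its volume is $(2\pi)^d(\det Q)^{-1/2}$.

**Definition 2 (Rational tori).** The form $Q$ is *integral* if $Q[\mathbb Z^d]\subset\mathbb Z$. It is *rational* if it is a real multiple of an integral form, and *irrational* otherwise. For integral $Q$, let $\delta_Q(n,q)$ be the proportion of $x\in(\mathbb Z/q)^d$ with $Q[x]\equiv n\pmod q$.

## 3. Transferability Analysis

### 3.1. Rigidity up to dimension three

**Theorem 1 (Rigidity of flat tori).** *Two flat tori of dimension $d\le3$ are at finite spectral distance if and only if they are isometric.*

*Proof.* See Appendix A. ∎

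In the physical dimensions, therefore, no change in the shape of a torus is an absolute perturbation, whatever unitary identification is used. By (3), the worst-case transfer error of Lipschitz filters equals $1$, even for tori that are arbitrarily close.

Dimension three is the critical case. Each family of closed geodesics contributes an oscillation of size $r^{(d-1)/2}$ to $N_Q(r^2)$. Moving the eigenvalues by $\epsilon$ can change this count by about $\epsilon r^{d-2}$. The two orders agree at $d=3$, so comparing the sizes of individual terms in the trace formula does not recover the lengths. The known unboundedness of the normalized remainder of a single ellipsoid (see [14]) does not suffice either, because two remainders could cancel. The proof excludes such cancellation arithmetically.

### 3.2. Dimension four

**Theorem 2 (Congruence classification).** *Let $d=4$, let $Q$ be integral and let $Q'$ be arbitrary. Then $\operatorname{dist}(\mathcal M_Q,\mathcal M_{Q'})<\infty$ if and only if $Q'$ is integral, $\det Q'=\det Q$, and $\delta_{Q'}(n,q)=\delta_Q(n,q)$ for all $n$ and $q$.*

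*Proof.* See Appendix B. ∎

After scaling, this covers every pair in which at least one torus is rational. The condition holds for any two forms in the same genus, since they are equivalent modulo every $q$.

### 3.3. Dimension five and higher

Götze [10] proved that, for $d\ge5$ and with $\omega_d$ the volume of the unit ball,

$$N_Q(\lambda)=\omega_d(\det Q)^{-1/2}\lambda^{d/2}+O(\lambda^{d/2-1}). \tag{4}$$

He also proved that the error is $o(\lambda^{d/2-1})$ when $Q$ is irrational.

**Theorem 3 (Flexibility of flat tori).** *Two flat tori of dimension $d\ge5$ are at finite spectral distance if and only if their volumes agree. In the space $X$ of forms of a fixed determinant, a residual set of $Q$ satisfies $\operatorname{dist}(\mathcal M_Q,\mathcal M_{Q'})\to0$ as $Q'\to Q$ in $X$.*

*Proof.* Put $w_k=(k\sqrt{\det Q}/\omega_d)^{2/d}$. Evaluating (4) at and just below $\lambda_k$ gives $\lambda_k=w_k+O(1)$. This proves the first claim. For irrational $Q$ it gives $\lambda_k=w_k+o(1)$.

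Fix $j\ge1$. The sets
$$X_{n,j}=\{Q\in X:|\lambda_k(Q)-w_k|\le1/j\text{ for all }k\ge n\},\qquad n\ge1,$$
are closed and cover all but countably many points of $X$. By Baire's theorem, the union $O_j$ of their interiors is dense. Each eigenvalue is continuous in $Q$, so $\limsup_{Q'\to Q}\operatorname{dist}(\mathcal M_Q,\mathcal M_{Q'})\le2/j$ for $Q\in O_j$. The required set is $\bigcap_jO_j$. ∎

For a generic torus in these dimensions, small volume-preserving linear deformations are thus small absolute perturbations, and all $B$-Lipschitz filters in (3) transfer uniformly. This positive conclusion concerns the linear layers of an MNN, since $U$ need not commute with the activation function.

## 4. Examples

Take $Q=S\oplus I_{d-2}$ and $Q'=S'\oplus I_{d-2}$ with $\det S=\det S'$. The table gives the spectral distance for three such pairs. None of them is isospectral.

| $S$ | $S'$ | $d=2,3$ | $d=4$ | $d\ge5$ |
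|---|---|---|---|---|
| $\operatorname{diag}(1,14)$ | $\operatorname{diag}(2,7)$ | infinite | finite | finite |
| $\operatorname{diag}(1,4)$ | $\operatorname{diag}(2,2)$ | infinite | infinite | finite |
| $I_2$ | $\operatorname{diag}(t,1/t)$, $t>1$ | infinite | infinite | finite |

The column $d=4$ follows from Theorem 2. In the first row, $x^2+14y^2$ and $2x^2+7y^2$ form the principal genus of discriminant $-56$. In the second, the mean of $i^{Q'[x]}$ over $x$ modulo $4$ vanishes, while that of $i^{Q[x]}$ does not. In the third, $Q'$ is not integral.

## 5. Conclusions

We have determined when two flat tori are absolute perturbations of each other in every dimension other than four, and in dimension four when one torus is rational. Up to dimension three, the spectrum determines the torus despite arbitrary bounded noise. Transfer between different planar or spatial tori therefore requires a perturbation model beyond the absolute one. Pairs of irrational 4-tori are not classified here.

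## Appendix A. Proof of Theorem 1

Only the implication from finite distance to isometry needs proof. Assume first that $d=3$ and that the distance is at most $\epsilon$. Put $\Delta=\det Q=\det Q'$ and $e(t)=e^{2\pi it}$. For $r,\ell>0$ define
$$D(r)=N_Q(r^2)-N_{Q'}(r^2),$$
$$a(\ell)=\#\{v\in\mathbb Z^3:Q^{-1}[v]=\ell^2\}-\#\{v\in\mathbb Z^3:Q'^{-1}[v]=\ell^2\}.$$

Schiemann's theorem [4] says that real positive definite ternary forms with the same representation numbers are equivalent under $GL_3(\mathbb Z)$. It therefore suffices to prove either $D\equiv0$ or $a\equiv0$.

The function $D$ vanishes near $0$, and (2) gives

$$|D(r)|\le\#\{x\in\mathbb Z^3:|Q[x]-r^2|\le\epsilon\}. \tag{5}$$

A point with $|x|_Q\sim R$ is counted in (5) for a set of $r$ of length $(1+o(1))\epsilon/R$. Landau's estimate $N_Q(r^2)=\frac{4\pi}{3}\Delta^{-1/2}r^3+O(r^{3/2})$ (see [14]) then gives, for every fixed bounded interval $I$,

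$$\limsup_{R\to\infty}\int_{R+I}|D(r)|\frac{dr}r\le C_0|I|,\qquad \sup_{R\ge0}\int_R^{R+1}|D(r)|\frac{dr}r<\infty, \tag{6}$$

where $C_0=4\pi\epsilon\Delta^{-1/2}$.

We use Poisson summation in the form due to Guinand [11]. For a Schwartz function $u$ on $\mathbb R$, put $\tilde u(r)=(u(r)-u(-r))/r$. Then $\tilde u(|y|)$ is a Schwartz function on $\mathbb R^3$. Its Fourier transform at radius $\ell$ is $\frac2\ell\int_{\mathbb R}u(r)\sin(2\pi\ell r)\,dr$. Subtract the Poisson formulas for $Q$ and $Q'$. The terms at the origin cancel, and we obtain

$$\int_0^\infty\tilde u\,dD=-\int_0^\infty D\,\tilde u'\,dr=\frac2{\sqrt\Delta}\sum_{\ell>0}\frac{a(\ell)}\ell\int_{\mathbb R}u(r)\sin(2\pi\ell r)\,dr. \tag{7}$$

### A.1. Both forms are irrational

We first show that an irrational form rarely takes square values.

**Lemma 1 (Square values).** *Let $K\subset\mathbb R$ be a finitely generated field, and let $P$ be an irrational positive definite ternary form with entries in $K$. Then*
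$$\#\{v\in\mathbb Z^3:|v|\le V,\ P[v]\text{ is a square in }K\}=o(V^2).$$

*Proof of Lemma 1.* We use Heath-Brown's theorem [13, Theorem 6]. For an absolutely irreducible form of degree at least $3$ in four variables over $\overline{\mathbb Q}$, the primitive integer zeros of size at most $V$ that lie on no line of the surface number $O(V^{52/27+\eta})$, for every $\eta>0$.

*Reduction to a number field.* Choose an irrational ratio $\xi=P_{ij}/P_{11}$. Write $K=\mathbb Q(t_1,\dots,t_s,\theta)$, where the $t_i$ form a transcendence basis and $t_1=\xi$ if $\xi$ is transcendental. Let $A$ be the integral closure in $K$ of the $\mathbb Q$-algebra generated by the $t_i$, $\theta$, $\xi$ and the entries of $P$. By Noether's finiteness theorem, $A$ is finitely generated.

Move the $t_i$ to nearby irrational real algebraic numbers, and let $\theta$ follow as a simple root of its minimal polynomial. This defines a homomorphism $\varphi$ from $A$ into a real number field that moves the generators arbitrarily little. So we may assume $\varphi(P)$ is positive definite. It is irrational, because $\varphi(\xi)$ is either $\varphi(t_1)$ or a conjugate of $\xi$. If $P[v]=w^2$ with $w\in K$, then $w\in A$ and $\varphi(P)[v]=\varphi(w)^2$.

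We may thus assume that $K$ is a number field. After multiplying by a square integer, $P$ has entries in the ring of integers $\mathcal O_K$.

*Construction of surfaces.* The conjugates $P^\sigma$ under the embeddings $\sigma:K\to\mathbb C$ are nondegenerate, hence irreducible polynomials. They are not all proportional, because $P$ is irrational. Write $P^\sigma=\mu_\sigma^2P_{i(\sigma)}$, where $P_1,\dots,P_m$ are pairwise non-proportional conjugates and $m\ge2$.

For $\beta\in\mathcal O_K$ and a sign vector $\mathbf s=(s_\sigma)$, put
$$\gamma_{i,\mathbf s}=\sum_{\sigma:\,i(\sigma)=i}s_\sigma\mu_\sigma\sigma(\beta).$$
The embeddings are linearly independent, so we can fix $\beta$ with all $\gamma_{i,\mathbf s}\ne0$. Define
$$\Phi_{\mathbf s}(v,t)=\prod_{\pm}\Big(t-\sum_{i=1}^m\pm\gamma_{i,\mathbf s}\sqrt{P_i[v]}\Big),$$
where the product runs over all $2^m$ choices of signs. This is a form of degree $2^m\ge4$, monic in $t$. The $P_i$ are independent modulo squares in $\overline{\mathbb Q}(v)$, so the $2^m$ roots are distinct and conjugate. Hence $\Phi_{\mathbf s}$ is absolutely irreducible.

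Suppose $v$ is primitive and $P[v]=w^2$ with $w\in K$. Then $t=\operatorname{Tr}(\beta w)$ is an integer of size $O(|v|)$, and $\Phi_{\mathbf s}(v,t)=0$ for some $\mathbf s$. The points off the lines, together with their integer multiples, number
$$O\Big(\sum_{k\le V}(V/k)^{52/27+\eta}\Big)=o(V^2).$$

*Points on lines.* The surface $\Phi_{\mathbf s}=0$ misses $(0:0:0:1)$. A line on it is therefore the graph of a linear form $\tau$ over a plane $\Pi\subset\mathbb C^3$, and
$$\tau=\sum_i\pm\gamma_{i,\mathbf s}\sqrt{P_i|_\Pi}.$$
The restrictions $P_i|_\Pi$ are nonzero, and square roots from distinct square classes are linearly independent. So each $P_i|_\Pi$ is either a square or proportional to another $P_j|_\Pi$.

The projective line $\Pi$ is then either tangent to all the conics $P_i=0$, or it joins two distinct common points of two of them. Two distinct smooth conics have at most four common points and four common tangents. Hence only finitely many $\Pi$ occur.

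If $\Pi\cap\mathbb Z^3$ has rank at most one, it contributes $O(V)$ points. If it has rank two, $P$ restricts to a nondegenerate binary form on it. Infinitely many primes $p$ lie below a prime of $K$ with residue field $\mathbb F_p$. For each large such $p$, the reduced binary form takes a nonresidue value at no fewer than $(p-1)^2/2\ge p^2/3$ points of $\mathbb F_p^2$. By the Chinese remainder theorem, the square values have density zero in $\Pi\cap\mathbb Z^3$. They contribute $o(V^2)$ points. ∎

Fix a real even Schwartz function $\kappa$ whose Fourier transform satisfies $\mathbf 1_{[-1/2,1/2]}\le\hat\kappa\le\mathbf 1_{[-1,1]}$. Put $\kappa_V(r)=V\kappa(Vr)$ and define the trigonometric polynomial
$$F_V(r)=\sum_{\ell>0}\frac{a(\ell)}{\ell^2}\,\hat\kappa(\ell/V)\cos(2\pi\ell r).$$

**Step 1: bounded oscillation.** Fix $V$ and $s<t$, and let $u=\mathbf 1_{[s,t]}*\kappa_V$. Apply (7) to $u(\cdot-R)$. The right side equals
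$$\frac{F_V(s+R)-F_V(t+R)}{\pi\sqrt\Delta}.$$
By (6), the middle term is $-\int_0^\infty D(r)u'(r-R)\,dr/r+o(1)$ as $R\to\infty$. The upper limit of its modulus is at most $C_0\|u'\|_1\le2C_0\|\kappa\|_1$.

Let $R\to\infty$ along a sequence with $e(\ell R)\to1$ for each of the finitely many frequencies of $F_V$. We get

$$\operatorname{osc}F_V:=\sup F_V-\inf F_V\le C_1, \tag{8}$$

with $C_1$ independent of $V$.

**Step 2: splitting by square classes.** Grouping the terms of a lattice remainder in this way is classical for the circle and divisor problems [12]. Let $K$ be the field generated by the entries of $Q$ and $Q'$. Write $F_V=\sum_cF_{V,c}$, where $c$ runs over representatives of the positive square classes of $K$, and $F_{V,c}$ collects the frequencies $\ell\in\sqrt c\,K$.

By Kummer theory, the numbers $\sqrt c$ are linearly independent over $K$. Kronecker's theorem therefore gives
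$$\sum_c\operatorname{osc}F_{V,c}=\operatorname{osc}F_V\le C_1.$$
Each $F_{V,c}$ has mean zero, so $\|F_{V,c}\|_\infty\le\operatorname{osc}F_{V,c}$. Also $F_{V',c}=F_{V,c}*\kappa_{V'}$ whenever $V'\le V/2$. Hence
$$\sum_c\sup_{V'\le V/2}\|F_{V',c}\|_\infty\le C_1\|\kappa\|_1.$$
Letting $V\to\infty$, we obtain

$$\sum_cb_c<\infty,\qquad b_c:=\sup_V\|F_{V,c}\|_\infty. \tag{9}$$

**Step 3: $D$ has no jumps.** Fix $\rho>0$ and apply (7) to $u(r)=\kappa(V(r-\rho))$. Letting $V\to\infty$ gives

$$\frac{\kappa(0)}\rho\big(D(\rho)-D(\rho^-)\big)=-\frac1{\pi\sqrt\Delta}\lim_{V\to\infty}\sum_c\frac{F_{V,c}'(\rho)}V. \tag{10}$$

For fixed $c$, apply Lemma 1 to $cQ^{-1}$ and $cQ'^{-1}$. Partial summation gives
$$\frac{|F_{V,c}'(\rho)|}V\le\frac{2\pi}V\sum_{\ell\le V,\ \ell\in\sqrt cK}\frac{|a(\ell)|}\ell\longrightarrow0.$$
Bernstein's inequality also gives $|F_{V,c}'(\rho)|/V\le2\pi b_c$. By (9) and dominated convergence, the limit in (10) is zero. Since $\kappa(0)>0$, the step function $D$ has no jumps, and so $D\equiv0$.

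### A.2. At least one form is rational

Lemma 1 fails for rational forms. Instead, we find a periodic family of windows containing few eigenvalues, where (5) forces $D$ to be small. The next lemma lets us compute $a(\ell)$ from these windows alone.

**Lemma 2 (Exponential sums).** *Let $P$ be a positive definite ternary form, $g\in C_c^\infty(1,2)$, $t\in\mathbb R$ and $\ell\in\mathbb R\setminus\{0\}$. Then, as $T\to\infty$,*
$$\sum_{x\in\mathbb Z^3}g(|x|_P/T)\,e\big(tP[x]+\ell|x|_P\big)=o(T^3).$$

*Proof of Lemma 2.* Complete the square as $P[x]=P_{11}(y^2+q)$, where $y-x_1$ is linear and $q$ is positive definite in $(x_2,x_3)$. For fixed $\eta\in(0,1)$ and large $T$, the points with $|y|\le\eta T$ or $q\le\eta^2T^2$ contribute $O(\eta T^3)$.

For each remaining $(x_2,x_3)$, the variable $x_1$ runs over at most two intervals of length $O(T)$. On them the third derivative of the phase is
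$$-3\ell\sqrt{P_{11}}\,qy\,(y^2+q)^{-5/2},$$
which has size $\asymp_\eta T^{-2}$.

Van der Corput's test [16, Theorem 5.11] bounds an exponential sum of length $O(T)$ with third derivative of size $\asymp\nu$ by $O(T\nu^{1/6}+T^{1/2}\nu^{-1/6})$. The weight has bounded variation in $x_1$, so each inner sum is $O_\eta(T^{5/6})$. The total is $O(\eta T^3)+O_\eta(T^{17/6})$, and $\eta$ is arbitrary. ∎

After exchanging the forms if needed and scaling both, assume that $Q$ has integer entries. Put $J=\lceil\epsilon\rceil+1$ and fix $\eta>0$.

**Step 1: sparse windows.** For a prime $p\nmid2\Delta$, the congruence $Q[x]\equiv n\pmod p$ has $p^2+p\left(\frac{-n\Delta}p\right)$ solutions [15, Theorem 6.27]. By Weil's character sum bound [15, Theorem 5.41], the number of $b$ modulo $p$ with
$$\left(\frac{-(b+j)\Delta}p\right)=-1\quad\text{for all }|j|\le J$$
is $2^{-2J-1}p+O_J(\sqrt p)$. It is positive for large $p$.

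Let $M$ be a product of distinct large primes with $\prod_{p\mid M}(1-1/p)<\eta$. The Chinese remainder theorem gives an integer $b$ with
$$\delta_Q(b+j,M)<\eta/M\quad\text{for all }|j|\le J.$$

Choose a smooth $M$-periodic function $W$ of mean one, supported in $[b,b+1]+M\mathbb Z$, with $0\le W\le2M$. By (5) and the substitution $\lambda=r^2$, for all large $T$,

$$\int_T^{2T}|D(r)|W(r^2)\frac{dr}r\le\frac1{2T^2}\sum_{Q[x]\le4T^2+\epsilon}\ \int_{Q[x]-\epsilon}^{Q[x]+\epsilon}W(\lambda)\,d\lambda\le C_2\eta T. \tag{11}$$

Indeed, each inner integral is at most $4\epsilon M$, and it vanishes unless $Q[x]\equiv b+j\pmod M$ for some $|j|\le J$. The constant $C_2$ depends only on $Q$ and $\epsilon$.

**Step 2: extracting $a(\ell)$.** Fix $\ell>0$ and $g\in C_c^\infty(1,2)$ with $0\le g\le2$ and $\int g=1$. Put $\psi(r)=g(r/T)\cos(2\pi\ell r)$. Apply (7) to $u(r)=g(r/T)\sin(2\pi\ell r)$. By (6) and the rapid decay of $\hat g$,

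$$\frac{a(\ell)}{\ell\sqrt\Delta}\,T=-2\pi\ell\int D(r)\psi(r)\frac{dr}r+O(1). \tag{12}$$

**Step 3: inserting the windows.** Let $\Omega$ be a periodic primitive of $W-1$. Since $\int_T^{2T}|D|=O(T^2)$, integration by parts gives
$$\int D(r)\psi(r)\big(W(r^2)-1\big)\frac{dr}r=-\int\Omega(r^2)\frac{\psi(r)}{2r^2}\,dD(r)+O_M(1).$$
Expand $\Omega$ in its absolutely convergent Fourier series. The integral on the right becomes $T^{-2}$ times an absolutely convergent combination of the sums in Lemma 2, with $P=Q$ or $Q'$, frequencies $\pm\ell$ and weight $g(s)/s^2$. These sums are uniformly $O(T^3)$ and individually $o(T^3)$. The integral is therefore $o(T)$.

So we may insert the factor $W(r^2)$ in (12) at a cost $o(T)$. Divide by $T$, let $T\to\infty$ and use (11). This gives
$$|a(\ell)|\le4\pi\sqrt\Delta\,C_2\,\ell^2\eta.$$
Since $\eta$ is arbitrary, $a\equiv0$. This completes the case $d=3$.

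### A.3. Dimensions one and two

A bijection of spectra with displacement at most $\epsilon$ extends to $Q\oplus I_{3-d}$ and $Q'\oplus I_{3-d}$. These 3-tori are then isometric, so their heat traces agree. Cancelling the common factor shows that $\mathcal M_Q$ and $\mathcal M_{Q'}$ are isospectral. Isospectral flat tori of dimension one or two are isometric [5]. ∎

## Appendix B. Proof of Theorem 2

**Necessity.** Let the distance be at most $\epsilon$. Then $\det Q=\det Q'$. The bijection of spectra gives, for every set $E\subset\mathbb R$,

$$\#\{x:Q[x]\le\lambda,\ Q[x]\in E\}\le\#\{x:Q'[x]\le\lambda+\epsilon,\ Q'[x]\in E+[-\epsilon,\epsilon]\}. \tag{13}$$

Call an odd prime $p$ *split* if $\det(2Q)$ is a nonzero square modulo $p$. For such $p$, the congruence $Q[x]\equiv n\pmod p$ has $p^3+p^2-p$ solutions if $p\mid n$, and $p^3-p$ otherwise [15, Theorem 6.26]. If $M$ is a product of distinct split primes, then

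$$\delta_Q(0,M)=\frac HM,\qquad \delta_Q(j,M)\le\frac1M\quad\text{for }\gcd(j,M)=1, \tag{14}$$

where $H=\prod_{p\mid M}(1+p^{-1}-p^{-2})$. By Dirichlet's theorem, $H$ can be made arbitrarily large while avoiding any finite set of primes.

Suppose some entry of $Q'$ is not in $\mathbb Q$. By Weyl's equidistribution theorem for polynomials, the values of $Q'$ are equidistributed in $\mathbb R/M\mathbb Z$. Take $E=M\mathbb Z$ in (13), divide by $N_Q(\lambda)$ and let $\lambda\to\infty$. This gives $H\le2\epsilon$, a contradiction.

Hence $mQ'$ is integral for some positive integer $m$. It suffices to prove $\delta_{mQ}=\delta_{mQ'}$. Indeed, the modulus $m$ then shows that $Q'$ is integral, and the moduli $mq$ give $\delta_Q=\delta_{Q'}$. So we may assume that both forms are integral. They have the same determinant, so (14) holds for both.

Fix $n$ and $q$. Build $M$ from split primes larger than $\max(q,\epsilon)$, and take
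$$E=\{k\in\mathbb Z:k\equiv n\ (\mathrm{mod}\ q),\ k\equiv0\ (\mathrm{mod}\ M)\}.$$
Every integer $j$ with $0<|j|\le\epsilon$ is coprime to $M$. Thus (13) and (14) give
$$\delta_Q(n,q)\,H\le\delta_{Q'}(n,q)\,H+2\epsilon.$$
Letting $H\to\infty$ yields $\delta_Q(n,q)\le\delta_{Q'}(n,q)$. Both sides sum to one over $n$ modulo $q$, so they are equal.

**Sufficiency.** The theta series of $Q$ and $Q'$ are modular forms of weight two for a common congruence subgroup. Their values at the cusps depend only on the determinant and on the Gauss sums $\sum_n\delta_Q(n,q)e(an/q)$ [18, Chapter 10]. Their difference is therefore a cusp form.

Rankin [17] proved that the coefficients of a cusp form of weight $k$ on a congruence subgroup have partial sums $O(\lambda^{k/2-1/10})$. Hence

$$N_Q(\lambda)-N_{Q'}(\lambda)=O(\lambda^{9/10}). \tag{15}$$

By Kloosterman's asymptotic formula [18, Chapter 11], the multiplicity of the eigenvalue $n$ on $\mathcal M_Q$ is
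$$\pi^2(\det Q)^{-1/2}\,n\prod_p\alpha_p(n)+O(n^{3/4+\eta})$$
for every $\eta>0$, where $\alpha_p(n)=\lim_{k\to\infty}p^k\delta_Q(n,p^k)$. For $p\nmid2\det(2Q)$, this density is at least $1-p^{-2}$ if $p\nmid n$, and at least $(1-p^{-2})(1-p^{-1})$ otherwise.

Fix a positive value $n_0$ of $Q$, and let $q$ be a sufficiently high power of $2\det(2Q)$. By Hensel's lemma, the densities at the primes dividing $q$ are bounded below for $n\equiv n_0\pmod q$. Every large $n$ in this class therefore has multiplicity at least $n^{0.99}$.

Each interval $(\lambda,\lambda+q]$ contains such an $n$. With (15), this gives $N_{Q'}(\lambda)\le N_Q(\lambda+q)$ for all large $\lambda$. The same argument applies with the forms exchanged, so (2) holds for some finite $\epsilon$. ∎
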